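# The Dimensions in Which Pareto Sets Are Smoothly Stable

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $m$ smooth objectives on a closed manifold of dimension $n\geqslant m$. We determine when, for generic objectives, a small perturbation moves the Pareto sets only by a diffeomorphism of the domain. For the Pareto critical set this happens if and only if $2n\geqslant 3m-8$. For the set of global Pareto optima it happens if and only if $m\leqslant 3$. Inside these ranges an algorithm using function values eventually returns a diffeomorphic copy of the set, for an open and dense set of problems. Outside them we construct open sets of problems with continuous invariants, under $C^1$ diffeomorphisms for the critical set and under $C^2$ diffeomorphisms for the optimal set. There, every deterministic algorithm based on local information fails at all iterations for a dense set of problems.

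**Keywords** Multiobjective optimization · global optimization · stability of mappings · moduli · local information

**Mathematics Subject Classification** 90C26 · 90C29 · 58K25

## 1 Introduction

In [8] Lovison asks a global multiobjective algorithm to reproduce the shape of the solution set, besides approaching it. For two objectives in the plane he proves that his approximations are eventually homeomorphic to the singular set, by diffeomorphisms built triangle by triangle [8, Theorem 10]. For the passage to Pareto sets he points to two theorems of de Melo [12, 13], one of which gives generic stability for at most three objectives [8, Theorem 4]. Higher dimensions are proposed as an extension.

Much is known about the structure of these sets in Smale's framework [16]. The critical set and the set of local optima are generically stratified [9, 12], and the cases of two and three objectives were studied in [13, 18] (see also [3, 7]). When $n>2m-4$ a generic Jacobian never has corank two, and in this range Hamada et al. [5] show that the Pareto set of a generic strongly convex problem is diffeomorphic to a simplex. Mather's determination of the dimensions in which stable mappings are dense [11] does not decide the stability of Pareto sets, because a diffeomorphism of the target need not respect the Pareto order.

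We find exactly how far stability and recovery of the shape extend when shapes are compared by diffeomorphisms of the domain. For the critical set the condition is $2n\geqslant 3m-8$. Thus points of corank two are harmless, and the obstruction is a polygon of multipliers at a point of corank three. For the set of global optima the condition is $m\leqslant3$, whatever the number $n\geqslant m$ of variables. Here the obstruction comes from two distant points with the same objective values. Both obstructions give lower bounds for all deterministic algorithms in the local information model of Stephens and Baritompa [17], including those that sample everywhere densely.

Throughout, the domain is compact and without boundary, the objectives are $C^\infty$, and $m\leqslant n$. Our notion of stability, defined below, concerns only the position of a set in the domain. We do not identify it with the notion of [13], and we do not use the results of that paper. Our examples do not obstruct equivalence by homeomorphisms.

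## 2 Notations, definitions and basic results

For transversality and versal unfoldings we refer to [1, 4].

- $W$ is a closed smooth $n$-manifold, $1\leqslant m\leqslant n$, and $\mathscr F=C^\infty(W,\mathbb R^m)$ has the $C^\infty$ topology. It is a complete metrizable space.
- Inequalities between vectors, strict or not, are meant in every component. For $I\subseteq\{1,\dots,m\}$ we put $f_I=(f_i)_{i\in I}$.
- For an $m\times n$ matrix $A$, let $K(A)$ be the space of row vectors $\lambda$ with $\lambda A=0$, and let $C(A)=K(A)\cap\mathbb R^m_+$. The *corank* of $A$ is $\dim K(A)$. The matrices of corank $k$ form a submanifold of codimension $k(n-m+k)$.
- The *tangent cone* $T_xS$ of a set $S$ consists, in a chart, of the limits of $(x_k-x)/\tau_k$ with $x_k\in S$ and $\tau_k\downarrow0$. A $C^1$ diffeomorphism transforms tangent cones by its differential.

### 2.1 Pareto sets, stability and algorithms

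- The *critical set* is $\theta(f)=\{x\mid C(Df(x))\neq\{0\}\}$. The nonzero elements of $C(Df(x))$ are the *multipliers* at $x$.
- A point $x'$ *dominates* $x$ if $f(x')\geqslant f(x)$ and $f(x')\ne f(x)$. The non dominated points form the *optimal set* $\theta_{op}(f)\subseteq\theta(f)$, which need not be closed.
- Two subsets of $W$ are *$C^r$ equivalent* if a $C^r$ diffeomorphism of $W$ maps one onto the other.
- Let $P$ be $\theta$ or $\theta_{op}$. We say that $P$ is *$C^r$ stable at $f$* if $P(g)$ is $C^r$ equivalent to $P(f)$ for all $g$ near $f$. The set of such $f$ is open.
- $P$ is *strongly stable at $f$* if, for every $C^\infty$ neighborhood of the identity, all $g$ near $f$ satisfy $P(g)=h(P(f))$ for some diffeomorphism $h$ in that neighborhood.
- An *algorithm* produces points $x_1,x_2,\ldots\in W$ and sets $S_1,S_2,\ldots\subseteq W$. The point $x_1$ is fixed, while $S_k$ and $x_{k+1}$ are arbitrary functions of the germs of $f$ at $x_1,\dots,x_k$.

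The last definition covers the deterministic set-wise sequential algorithms of [8] with any local information. Neither computability nor measurability is required.

THEOREM 1 (CRITICAL SET)

*(a) If $2n\geqslant3m-8$, then $\theta$ is strongly stable at every $f$ in a residual subset of $\mathscr F$. Hence it is $C^\infty$ stable on an open and dense set.*

*(b) If $2n\leqslant3m-9$, there is a nonempty open set $\mathscr U\subseteq\mathscr F$ at no point of which $\theta$ is $C^1$ stable. Moreover, for every algorithm there is a dense set of $f\in\mathscr U$ for which no output $S_k$ is $C^1$ equivalent to $\theta(f)$.*

THEOREM 2 (OPTIMAL SET)

*(a) If $m\leqslant3$, then $\theta_{op}$ is strongly stable at every $f$ in a residual subset of $\mathscr F$. Hence it is $C^\infty$ stable on an open and dense set.*

*(b) If $m\geqslant4$, there is a nonempty open set $\mathscr U\subseteq\mathscr F$ at no point of which $\theta_{op}$ is $C^2$ stable. Moreover, for every algorithm there is a dense set of $f\in\mathscr U$ for which no output $S_k$ is $C^2$ equivalent to $\theta_{op}(f)$.*

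The proofs are in Sections 3 and 4. The next observation shows that the thresholds are exact for algorithms too.

PROPOSITION 3 *There is an algorithm, using only values of $f$, whose outputs are $C^\infty$ equivalent to $P(f)$ for all large $k$ whenever $P$ is $C^\infty$ stable at $f$. If $P$ is strongly stable at $f$, the outputs also converge to $P(f)$ in Hausdorff distance.*

*Proof* Take a finite partition of unity $\{\chi_\alpha\}$ subordinate to charts, and regard each chart as an open subset of a torus. The trigonometric interpolants of $\chi_\alpha f$ on finer and finer uniform grids converge in $C^\infty$. Multiply them by cutoffs supported in the charts and equal to one on $\operatorname{supp}\chi_\alpha$, and add. This gives $g_j\to f$ in $\mathscr F$, each $g_j$ depending on finitely many values of $f$. Output $P(g_j)$ for the last $g_j$ available. □

### 2.2 From local triviality to stability

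- A *deformation* of $f$ is a smooth map $(x,t)\mapsto f^t(x)$ on $W\times\mathbb R$ with $f^0=f$. We put $\widetilde P=\{(x,t)\mid x\in P(f^t)\}$.
- $\widetilde P$ is *trivial at* $x_0$ if near $(x_0,0)$ there is a smooth vector field $\partial_t+\xi$, with $\xi$ tangent to $W$, each of whose integral curves is contained in $\widetilde P$ or disjoint from it.

We will often use the following criterion.

(T) Suppose that near $(x_0,0)$ membership in $\widetilde P$ depends only on the values of some smooth functions of $(x,t)$, whose $x$-differentials at $(x_0,0)$ are independent. Then $\widetilde P$ is trivial at $x_0$.

Indeed, these functions and $t$ are part of a coordinate system, and the corresponding field $\partial/\partial t$ has the required property.

LEMMA 4 *If $\widetilde P$ is trivial at every point for every deformation of $f$, then $P$ is strongly stable at $f$.*

*Proof* Fix a deformation. Cover $W\times\{0\}$ by the domains of finitely many fields $\partial_t+\xi_\alpha$. Choose functions $\rho_\alpha\geqslant0$, compactly supported in these domains, with sum one on $W\times\{0\}$. The flow $\Phi^s_\alpha$ of $\rho_\alpha(\partial_t+\xi_\alpha)$ preserves $\widetilde P$ and its complement. Write
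$$\Phi_1^s\circ\dots\circ\Phi_N^s(x,0)=(H(x,s),T(x,s)).$$
Since $T(x,0)=0$ and $\partial_sT(x,0)=1$, the equation $T(x,s)=t$ has a smooth solution $s(x,t)$ for small $t$, with $s(x,0)=0$. The maps $h_t(x)=H(x,s(x,t))$ tend to the identity as $t\to0$. So they are diffeomorphisms for small $t$, and $h_t(P(f))=P(f^t)$.

We finish with the special curve argument of [6]. If strong stability failed for some neighborhood of the identity, there would be exceptional maps $g_k$ with $\|g_k-f\|_{C^k}\leqslant2^{-k^2}$. Let $\chi$ be smooth and supported in $(3/4,3/2)$, with $\chi(1)=1$. Then $f^t=f+\sum_k\chi(2^kt)(g_k-f)$ is a deformation equal to $g_k$ at $t=2^{-k}$. This contradicts the first paragraph. □

### 2.3 From moduli to lower bounds

The negative results use maps marked by a tuple $p$ of one or two points, and an invariant $\mu(f,p)$.

LEMMA 5 *Let $\mathscr E\subseteq\mathscr F\times W^\ell$ be nonempty and locally closed, with open projection $\mathscr U\subseteq\mathscr F$. Assume that $\mathscr E$ is preserved by $(f,p)\mapsto(f\circ h^{-1},h(p))$ for all smooth diffeomorphisms $h$. Let $\mu$ be a continuous map from $\mathscr E$ to a manifold, with the following properties.*

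*(M1) Given $(f,p)\in\mathscr E$, a neighborhood $\mathscr N$ of $f$ and a neighborhood $V$ of the points of $p$, the set of values $\mu(g,p)$, with $g\in\mathscr N$, $(g,p)\in\mathscr E$ and $g=f$ outside $V$, has nonempty interior.*

*(M2) For every $S\subseteq W$ the set*
$$\operatorname{Mod}(S)=\{\mu(f,p)\mid (f,p)\in\mathscr E,\ P(f)\text{ is }C^r\text{ equivalent to }S\}$$
*is meagre.*

*Then $P$ is $C^r$ stable at no point of $\mathscr U$. For every algorithm there is a dense set of $f\in\mathscr U$ for which no output is $C^r$ equivalent to $P(f)$.*

*Proof* The first assertion follows from (M1), and from (M2) with $S=P(f)$.

For the second we modify the function away from the samples, as in [17], but infinitely many times. Give $\mathscr E$ a complete metric. Start from a closed ball $\mathscr B_0\subseteq\mathscr E$, with center $(f^{(0)},p^{(0)})$, lying over a prescribed nonempty open subset of $\mathscr U$. Put $N_0=\emptyset$. We construct nested closed balls $\mathscr B_k$, with centers $(f^{(k)},p^{(k)})$ and radii in $(0,1/k]$, and increasing compact sets $N_k\subseteq W$, such that:

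- $N_k$ misses the points of $p^{(k)}$;
- $f^{(k)}=f^{(k-1)}$ on $N_{k-1}$;
- the first $k$ samples for $f^{(k)}$ are interior to $N_k$.

At step $k$ the point $x_k$ is the same for all maps agreeing with $f^{(k-1)}$ on $N_{k-1}$. Apply a diffeomorphism close to the identity and supported outside $N_{k-1}$, so that no marked point equals $x_k$. Form $N_k$ by adding to $N_{k-1}$ a small closed ball around $x_k$. Now $S_k$ is the same for all maps agreeing with the current one on $N_k$.

Cover $\operatorname{Mod}(S_k)$ by closed nowhere dense sets $F_{k,j}$, $j\geqslant1$. By (M1), a small modification outside $N_k$ puts $\mu$ outside $\bigcup_{i,j\leqslant k}F_{i,j}$. Both modifications can be made in the interior of $\mathscr B_{k-1}$. Choose $\mathscr B_k\subseteq\mathscr B_{k-1}$ around the result, so small that $\mu(\mathscr B_k)$ misses this union.

The limit $(f,p)\in\mathscr E$ of the centers satisfies $f=f^{(k)}$ on $N_k$ for all $k$. Its outputs are therefore the sets $S_k$, and $\mu(f,p)$ belongs to no $\operatorname{Mod}(S_k)$. □

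### 2.4 Second order conditions

Let $x\in\theta(f)$ have corank one. Its multiplier $\lambda$ is unique up to scale; let $I$ be its support. For any $i\in I$ the functions $f_j$, $j\ne i$, have independent differentials at $x$ and can be used as coordinates. The Hessian $H=D^2(\lambda f)(x)$ is well defined, and $Df_I(x)v\geqslant0$ implies $Df_I(x)v=0$. We need the usual second order conditions in the following form.

LEMMA 6 *(a) Let $J\supseteq I$. If no point $x'$ near $x$ satisfies $f_J(x')>f_J(x)$, then $H(v,v)\leqslant0$ whenever $Df_J(x)v\geqslant0$.*

*(b) Suppose that $H(v,v)<0$ whenever $v\ne0$ and $Df(x)v\geqslant0$. Then there is a neighborhood $U$ of $x$ such that, for all $g$ near $f$, there are no distinct $x',x''\in U$ with $x'\in\theta(g)$ and $g(x'')\geqslant g(x')$.*

*Proof* (a) Use the $f_j$, $j\ne i$, as coordinates, so that $H=\lambda_iD^2f_i(x)$. If $H(v,v)>0$, a short step along $v$ increases $f_i$ and decreases no $f_j$, $j\in J$. A much smaller increase of the coordinates $f_j$ then improves all of $f_J$ strictly.

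(b) Otherwise there are counterexamples with $g_k\to f$ and $x_k',x_k''\to x$. Along a subsequence, $(x_k''-x_k')/|x_k''-x_k'|$ tends to a unit vector $v$ with $Df(x)v\geqslant0$. Normalized multipliers $\lambda^k$ of $g_k$ at $x_k'$ tend to $\lambda$. Taylor's formula for $\lambda^kg_k$ at its critical point $x'_k$ gives $H(v,v)\geqslant0$, a contradiction. □

## 3 The critical set is stable up to corank two

The codimension $3(n-m+3)$ of the corank three locus exceeds $n$ exactly when $2n\geqslant3m-8$.

### 3.1 The stable range

We use the homotopy method with vector fields tangent to a set of matrices, in the spirit of Damon [2]. The point is that only some of the inequalities $\lambda_j\geqslant0$ matter near a given matrix.

- If $C(A)\ne\{0\}$, let $J(A)$ be the set of indices $j$ such that $\lambda_j=0$ for some nonzero $\lambda\in C(A)$.
- Let $G_J$ be the group of invertible $m\times m$ matrices whose $j$th column is a positive multiple of $e_j$ for each $j\in J$. In its Lie algebra $\mathfrak g_J$ these columns are arbitrary multiples of $e_j$.
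- The group $G_J\times GL(n)$ acts by $A\mapsto M^{-1}AN$, which replaces $K(A)$ by $K(A)M$.

The action is semialgebraic, so its orbits are submanifolds. Being $GL(n)$ invariant, they define submanifolds of the bundle of 1-jets.

LEMMA 7 *The matrices of corank at most two with $C(A)\neq\{0\}$ and $J(A)=J$ lie in finitely many orbits of $G_J\times GL(n)$.*

*Proof* The pointed cone $C(A)$ has one or two extreme rays, and each coordinate $\lambda_j$, $j\in J$, vanishes on one of them. So on $K=K(A)$ each of these coordinates is a multiple of one of at most two independent linear forms. Hence the projection $\pi(K)$ of $K$ to $\mathbb R^J$ is spanned by at most two vectors with disjoint supports. A positive diagonal matrix turns their entries into $0,\pm1$. This leaves finitely many possibilities for $\pi(K)$ and $\dim K$.

Suppose that $K$ and $K'$ have the same dimension and projection. Choose linear sections $\sigma,\sigma'$ of $\pi$ sending $\pi(K)$ into $K$ and $K'$, respectively. Define $M$ by $\sigma(v)\mapsto\sigma'(v)$, together with an automorphism of $\ker\pi$ taking $K\cap\ker\pi$ to $K'\cap\ker\pi$. Then $M\in G_J$ and $KM=K'$. Finally, two matrices with the same left kernel differ by a right factor in $GL(n)$. □

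*Proof of Theorem 1(a)* By Thom's transversality theorem, for a residual set of $f$ the 1-jet avoids corank three or more and is transverse to the finitely many orbits of Lemma 7, for all $J$. Fix such an $f$ and a deformation. The set $\widetilde\theta$ is closed, so we only need to prove triviality at $x_0\in\theta(f)$.

In a chart put $A(x,t)=Df^t(x)$ and $J=J(A(x_0,0))$. By compactness of the simplex, on a small neighborhood of $(x_0,0)$,
$$\lambda\in C(A(x,t))\setminus\{0\}\quad\Longrightarrow\quad\lambda_i>0\ \text{ for all }i\notin J.\tag{1}$$
Transversality says that the linear map
$$(\xi,X,Y)\in\mathbb R^n\times\mathfrak g_J\times\mathbb R^{n\times n}\longmapsto\partial_\xi A+XA+AY$$
is onto at $(x_0,0)$. It has a smooth right inverse nearby. Thus there are smooth $\xi,X,Y$ with
$$\partial_tA+\partial_\xi A+XA+AY=0.$$

Consider an integral curve of $\partial_t+\xi$ through a point of $\widetilde\theta$. Along it solve $\dot\lambda=\lambda X$, starting from a multiplier at that point. Then $\lambda$ never vanishes. Also $\frac{d}{dt}(\lambda A)=-(\lambda A)Y$, so $\lambda A\equiv0$. For $j\in J$ we have $\dot\lambda_j=X_{jj}\lambda_j$, so $\lambda_j$ stays nonnegative. The set of times at which $\lambda\geqslant0$ is closed, and by (1) it is also open. Hence the whole curve lies in $\widetilde\theta$, and Lemma 4 applies. □

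### 3.2 A polygon of multipliers

Assume now $2n\leqslant3m-9$, and put
$$\nu=n-m+3\geqslant3,\qquad d=n-3\nu=3m-9-2n.$$
Then $0\leqslant d\leqslant m-9$. For a closed pointed convex cone $C\subseteq\mathbb R^3$ with nonempty interior, let
$$\Theta_C=\{X\in\mathbb R^{3\times\nu}\mid sX=0\text{ for some }s\in C\setminus\{0\}\}.$$
This is a subset of the variety $\Delta$ of matrices of rank at most two. The next lemma says that it remembers $C$. Part (c) adapts the classical argument on linear maps preserving rank one [10].

LEMMA 8 *(a) If $X\in\Delta$ is nonzero, some nonzero quadratic form vanishes on $T_X\Delta$.*

*(b) No nonzero quadratic form vanishes on $\mathbb R^d\times\Theta_C$.*

*(c) If $\mathbb R^d\times\Theta_C$ and $\mathbb R^d\times\Theta_{C'}$ are linearly isomorphic, so are $C$ and $C'$.*

*Proof* (a) Choose a $3\times3$ submatrix $X_0$ with the same rank as $X$. The lowest homogeneous part of $Y\mapsto\det(X_0+Y)$ has degree $3-\operatorname{rank}X$ and vanishes on the tangent cone. Square it if it is linear.

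(b) The polynomial map $(s,Y)\mapsto|s|^2Y-s^{\mathsf T}sY$ has image $\Delta$, and it takes values in $\Theta_C$ when $s\in C$. So the Zariski closure of $\mathbb R^d\times\Theta_C$ is $\mathbb R^d\times\Delta$. This set contains every sum of two coordinate vectors, and a quadratic form vanishing on all those sums is zero.

(c) The isomorphism preserves the Zariski closure $\mathbb R^d\times\Delta$. It therefore preserves $\mathbb R^d\times\{0\}$, which is the space of translations leaving that closure invariant. So it induces an automorphism $L$ of $\mathbb R^{3\times\nu}$ with $L\Delta=\Delta$ and $L\Theta_C=\Theta_{C'}$.

At a matrix of rank two the tangent cone of $\Delta$ lies in a hyperplane, by the proof of (a). At a matrix of smaller rank it contains all elementary matrices. Thus $L$ preserves the set of matrices of rank at most one.

The maximal linear subspaces of that set form two families, $v\otimes\mathbb R^\nu$ and $\mathbb R^3\otimes w$. Distinct members of one family meet in $\{0\}$, while members of different families meet in a line. Hence $L$ preserves the families or exchanges them. Note that, for $s\ne0$, the subspace $s^\perp\otimes\mathbb R^\nu$ lies in $\Theta_C$ exactly when $s\in C\cup-C$.

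If the families were exchanged, $\Theta_{C'}$ would contain $\mathbb R^3\otimes\Pi$ for some plane $\Pi$. This is impossible, since that space contains matrices of rank two with any prescribed left kernel line. So they are preserved, and for a fixed $w\ne0$ we have $L(v\otimes w)=Mv\otimes w'$ with $M$ linear and invertible. Then $L(v\otimes\mathbb R^\nu)=Mv\otimes\mathbb R^\nu$ for all $v$. It follows that $s\mapsto sM^{-1}$ maps $C\cup-C$ onto $C'\cup-C'$. As the cones are pointed, it maps $C$ onto $C'$ or $-C'$. □

*Proof of Theorem 1(b)* Let $\mathscr M$ be the set of 3-planes $K\subseteq\mathbb R^m$ such that $K\cap\mathbb R^m_+$ is a three dimensional cone with $m$ facets. It is open in the Grassmannian, so it has dimension $3m-9$. It contains the plane of the vectors
$$\big(s_0+s_1\cos(2\pi i/m)+s_2\sin(2\pi i/m)\big)_{i=1,\dots,m}.$$
Let $\mathscr E$ consist of the pairs $(f,p)$, $p\in W$, such that $\mu(f,p):=K(Df(p))$ belongs to $\mathscr M$ and the 1-jet of $f$ is transverse at $p$ to the corank three locus. This set is locally closed and invariant under diffeomorphisms, and $\mu$ is continuous. Its projection to $\mathscr F$ is open by transversality. We check the other hypotheses of Lemma 5, with $r=1$.

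*An example.* Take coordinates $(u,z)\in\mathbb R^{m-3}\times\mathbb R^\nu$. Since $d\geqslant0$, we have $m-3\geqslant2\nu$. Consider
$$(u,z)\longmapsto\Big(u,\ \tfrac12|z|^2,\ \sum_{j=1}^\nu u_jz_j,\ \sum_{j=1}^\nu u_{\nu+j}z_j\Big).$$
The $z$-derivatives of the last three components are $3\nu$ distinct coordinates. So the origin is a transverse point of corank three. A linear change of the target puts its left kernel in $\mathscr M$, and a cutoff extends the germ to $W$.

*Property (M1).* Replace $f$ by $f+\chi\,(Mf-f)$, where $M$ is a matrix close to the identity and $\chi$ is a cutoff equal to one near $p$. The new kernels $\mu(f,p)M^{-1}$ fill a neighborhood of $\mu(f,p)$.

*Tangent cones.* Let $(f,p)\in\mathscr E$. After renumbering the objectives, write $f=(u,F(u,z))$ near $p$, with $F$ valued in $\mathbb R^3$. Put $B=F_z$ and $C_x=\{s\in\mathbb R^3\mid s\geqslant0,\ sF_u(x)\leqslant0\}$. On a small open neighborhood $U$ of $p$, the map $B:U\to\mathbb R^{3\times\nu}$ is a submersion, each $C_x$ has $m$ facets, and
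$$\theta(f)\cap U=\{x\mid sB(x)=0\text{ for some }s\in C_x\setminus\{0\}\}.$$
The set $Z=B^{-1}(0)$ is a $d$-manifold through $p$. For $x\in Z$ the cone $C_x$ is linearly isomorphic to $C(Df(x))$, and
$$T_x\theta(f)=DB(x)^{-1}(\Theta_{C_x})\cong\mathbb R^d\times\Theta_{C_x}.\tag{2}$$
The inclusion $\subseteq$ follows by taking limits of unit vectors $s$. Conversely, for $s$ interior to $C_x$, the set $\theta(f)$ contains the germ at $x$ of the submanifold $\{sB=0\}$. Taking tangent spaces and then the closure gives $\supseteq$.

At a point of $\theta(f)\cap U$ outside $Z$, a nonzero quadratic form vanishes on the tangent cone, by Lemma 8(a).

*Property (M2).* Fix $S$, and consider all triples $(f,p,h)$ where $(f,p)\in\mathscr E$ and $h$ is a $C^1$ diffeomorphism with $h(\theta(f))=S$. Countably many of the associated open sets $h(U)$, coming from triples $(f^{(i)},p^{(i)},h_i)$, cover all the points $h(p)$. For any triple write $h(p)=h_i(x)$ with $x\in U_i$. Then $T_p\theta(f)$ and $T_x\theta(f^{(i)})$ are linearly isomorphic. By (2) and Lemma 8, $x$ belongs to $Z_i$, and the cones $C(Df(p))$ and $C(Df^{(i)}(x))$ are linearly isomorphic.

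Such an isomorphism permutes the facets, which are defined by the $m$ coordinate functions. So $\mu(f,p)$ is obtained from $K(Df^{(i)}(x))$ by a permutation and a positive diagonal matrix. Scalar matrices act trivially. Therefore $\operatorname{Mod}(S)$ lies in countably many smooth images of manifolds of dimension
$$d+m-1\leqslant2m-10<3m-9.$$
These images are countable unions of compact null sets, hence meagre. □

## 4 The optimal set is stable up to three objectives

### 4.1 At most three objectives

Let $m\leqslant3$. Consider a critical point $x$ of corank one, whose multiplier has support $I$, and let $i\in I$. We say that $x$ has *type* $(I,k)$ if the restriction of $f_i$ to the level manifold of $f_{I\setminus\{i\}}$ has an $A_k$ singularity at $x$. This means that in suitable coordinates it is a constant plus $\pm\zeta^{k+1}+\sum\pm\omega_j^2$. Equivalently, $f_I$ has a fold, cusp or swallowtail point for $k=1,2,3$, so the choice of $i$ is immaterial. In particular, $k=1$ means that $H$ is nondegenerate on $\ker Df_I(x)$.

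For a residual set of $f$ the following hold.

(G1) The corank is everywhere at most one, and every critical point has a type $(I,k)$ with $k\leqslant|I|$. The points of this type form a manifold of dimension $|I|-k$. The values of $f_{I\setminus\{i\}}$ unfold the $A_k$ singularity versally, up to additive constants.

(G2) Let $M_0,\dots,M_p$ be any of these manifolds and $J_1,\dots,J_p$ any sets of indices. On the tuples of distinct points in $M_0\times\dots\times M_p$, zero is a regular value of the map $\big(f_{J_a}(x_0)-f_{J_a}(x_a)\big)_{a=1,\dots,p}$.

(G3) At points with $k=|I|$, the form $H$ is nondegenerate on $\ker Df_J$ for every $J\supsetneq I$.

Indeed, corank two has codimension $2(n-m+2)>n$. The rest of (G1) is the classification of generic families of functions with at most two parameters [1]. The jets of type $(I,k)$ form a submanifold of codimension $n-|I|+k$, invariant under translations of the target, so (G2) follows from multijet transversality [4]. For (G3), the radical of $H$ on $\ker Df_I$ has dimension at most one. So $H$ is nondegenerate on $\ker Df_J$ for generic covectors $Df_j$, $j\notin I$. The exceptional jets form a nowhere dense semialgebraic subset of a manifold of codimension $n$, and are avoided generically.

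We use versality in the following standard form [1]. Let a family with parameters $(u,t)$ unfold an $A_k$ singularity, versally up to constants with respect to $u$ alone. Then, in coordinates depending smoothly on the parameters, it equals
$$c(u,t)\pm\zeta^{k+1}+\sum_{j=1}^{k-1}a_j(u,t)\zeta^j+\sum\pm\omega_j^2,\tag{3}$$
where the $a_j$ vanish at the base point and have independent $u$-differentials.

*Proof of Theorem 2(a)* Fix $f$ satisfying (G1)–(G3), a deformation and a point $x_0$. We verify (T) for $\widetilde\theta_{op}$ at $x_0$; Lemma 4 then concludes. If $f(x)>f(x_0)$ for some $x$, then $\widetilde\theta_{op}$ is empty near $(x_0,0)$. So assume that there is no such $x$. Then $x_0$ is critical, of some type $(I_0,k_0)$. Let $M_0$ be the manifold of points of this type.

*Step 1: counting the competing points.* Call $x\ne x_0$ a *rival* if $f(x)\geqslant f(x_0)$, and let $J=\{j\mid f_j(x)=f_j(x_0)\}$. Then $J\ne\emptyset$, and $f_J$ cannot be strictly increased near $x$. So $x$ is critical, of type $(I,k)$ with $I\subseteq J$. For distinct rivals $x_1,\dots,x_p$, counting dimensions in (G2) gives
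$$\sum_{a=1}^p\big(|J_a|-|I_a|+k_a\big)\leqslant|I_0|-k_0\leqslant2.\tag{4}$$
Each summand is positive, so there are at most two rivals.

Near a point of type $(I,2)$ one can increase $f_I$ strictly: first increase $f_i$ on the level manifold, then increase the other components slightly. Since $k_a=2$ would force $J_a=I_a$ in (4), every rival has $k=1$ and $|J\setminus I|\leqslant1$. At a rival, for each $v\in\ker Df_I$, one of $\pm v$ therefore lies in the cone $\{Df_J\geqslant0\}$. By Lemma 6(a), $H$ is negative definite on $\ker Df_I$.

By compactness, for $(x,t)$ close to $(x_0,0)$ any point dominating $x$ is close to $x_0$ or to a rival.

*Step 2: the values dominated from near a rival.* Fix a rival, with sets $I\subseteq J$, and take $i\in I$. Use $u=f^t_{J\setminus\{i\}}$ as coordinates, and let $\beta(u,t)$ be the local maximum of $f_i^t$ for fixed $u$. The function $\beta$ is smooth, and $\partial\beta/\partial u_j<0$ for $j\in I\setminus\{i\}$. Let $y$ be near $f(x_0)$.

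If $J=I$, put $w=y_i-\beta(y_{I\setminus\{i\}},t)$. Some point near the rival has $f^t\geqslant y$ exactly when $w\leqslant0$. When $|J|<m$ such a point dominates the value $y$. When $|J|=m$, domination occurs exactly for $w<0$.

If $J=I\cup\{l\}$ with $l\notin I$, then $\beta$ has a nondegenerate maximum in $u_l$. By the Morse lemma with parameters,
$$\beta=\beta_0(u_{I\setminus\{i\}},t)-\sigma(u,t)^2,\qquad\partial\sigma/\partial u_l>0.$$
Evaluate $\beta_0$ and $\sigma$ at $y$, and put $w=y_i-\beta_0$ and $\sigma^+=\max(\sigma,0)$. Some point near the rival has $f^t\geqslant y$ exactly when $w+(\sigma^+)^2\leqslant0$. When $|J|<m$ this is the condition for domination. When $|J|=m$ one must remove the values with $w+\sigma^2=0$ and $\sigma\geqslant0$.

Thus domination from near a rival depends only on $w$, or on $(w,\sigma)$. At $t=0$ these functions of $y_J$ have independent differentials, and they vanish on the image under $f_J$ of the nearby points of type $(I,1)$. Compose their differentials with the surjective differential in (G2). The variations of the rivals drop out, and we obtain:

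(R) the functions $w\circ f$ and $\sigma\circ f$ of all the rivals have independent differentials on $T_{x_0}M_0$.

*Step 3: the case $k_0=1$.* We claim that Lemma 6(b) applies at $x_0$. If $|I_0|\geqslant m-1$, then $H$ is negative definite on $\ker Df_{I_0}$, as in Step 1. Otherwise $|I_0|=1$. By Lemma 6(a), $H\leqslant0$ on the cone $\{Df\,v\geqslant0\}$. Suppose that $H(v,v)=0$ for some $v\neq0$ in this cone, and let $J=\{j\mid Df_jv=0\}\supseteq I_0$. Then $v$ is a local maximum of the quadratic form on $\ker Df_J$, so it belongs to its radical there. This contradicts $k_0=1$ if $J=I_0$, and (G3) otherwise.

Hence, near $(x_0,0)$, a point is optimal exactly when it is critical and is not dominated from near a rival. Take $i\in I_0$, coordinates $(u,z)$ with $u=(f^t_j)_{j\ne i}$, and $F=f^t_i$. Criticality reads
$$F_z=0,\qquad F_{u_j}\leqslant0\quad(j\notin I_0).$$
Since $k_0=1$, the functions appearing here have independent $x$-differentials. Their common zero set at $t=0$ is $M_0$. By (R), they remain independent when the functions $w$ and $\sigma$, evaluated at $(f^t(x),t)$, are added. This proves (T).

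If $k_0\geqslant2$, the case $k_0=2$, $|I_0|=m$ is excluded as in Step 1. So $m=3$ and $k_0=|I_0|$, and by (4) there are no rivals. Two cases remain.

*Step 4: the case $k_0=|I_0|=3$.* Write $f^t=(F(u,z,t),u)$, with $F_u<0$. A point is optimal exactly when it maximizes $F(u,\cdot,t)$ in a fixed small neighborhood. By (3),
$$F=c+\psi(\zeta)-|\omega|^2,\qquad\psi(\zeta)=-\zeta^4+a\zeta^2+b\zeta,$$
where $a,b,c$ depend on $(u,t)$. The signs are forced, because $f$ cannot be strictly increased near $x_0$. If $\psi'(\zeta)=0$, then
$$\psi(\zeta')-\psi(\zeta)=-(\zeta'-\zeta)^2\big((\zeta'+\zeta)^2+2\zeta^2-a\big).$$
So the optimal set is given by $\omega=0$, $b=4\zeta^3-2a\zeta$ and $a\leqslant2\zeta^2$. Since $(a,b,\zeta,\omega)$ are coordinates, (T) holds.

*Step 5: the case $k_0=|I_0|=2$.* Say $I_0=\{1,2\}$, and write $f^t=(F(u_2,u_3,z,t),u_2,u_3)$, with $F_{u_2}<0$. By (G3) and Lemma 6(a), $F_{zz}$ is negative definite. Let $\beta(u_2,u_3,t)$ be the local maximum of $F$ in $z$. As a function of $u_3$ it has an $A_2$ singularity, versally unfolded by $u_2$. Hence
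$$\beta=c(u_2,t)-\zeta^3+a(u_2,t)\zeta,\qquad\partial a/\partial u_2\ne0.$$
Moreover $\partial\zeta/\partial u_3>0$, since otherwise $f$ could be strictly increased near $x_0$.

As $\beta$ decreases in $u_2$, a point is optimal exactly when $F_z=0$ and every larger value of $u_3$, in a fixed small interval, gives a strictly smaller $\beta$. Passing from $\zeta$ to $\zeta'>\zeta$ changes $\beta$ by $(\zeta'-\zeta)(a-\zeta'^2-\zeta\zeta'-\zeta^2)$. So the optimal set is given by $F_z=0$ together with
$$\big(\zeta\geqslant0,\ a\leqslant3\zeta^2\big)\quad\text{or}\quad\big(\zeta<0,\ a<\tfrac34\zeta^2\big).$$
The functions $F_z,a,\zeta$ have independent $x$-differentials, and (T) holds again. □

### 4.2 An angle with four or more objectives

With four objectives, a smooth sheet of the Pareto front can cross a curve of another sheet along which two multipliers vanish. In the simplest case the boundary of the optimal set then looks like the graph of the squared distance to a plane angle. This singularity, with the angle as a modulus, is known from Zakalyukin's study of convex hulls of surfaces [19]. We show that it, or a higher dimensional analogue, persists in Pareto sets for all $n\geqslant m\geqslant4$.

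Put $q=m-2\geqslant2$, and write $u=(u_2,u')\in\mathbb R\times\mathbb R^q$ for the values of $(f_2,\dots,f_m)$. Let $\mathscr E$ consist of the triples $(f,a,b)$, with $a\ne b$ and $f(a)=f(b)$, that satisfy the following conditions.

(i) No other point $x$ satisfies $f(x)\geqslant f(a)$.

(ii) At both $a$ and $b$, the differentials of $f_2,\dots,f_m$ are independent, and $f_1$ has a nondegenerate local maximum on their level manifold. Denote by $\alpha(u)$ and $\beta(u)$ the smooth local maximum values on the nearby levels, near $a$ and near $b$ respectively. Put $u^0=u(a)$.

(iii) At $u^0$ all partial derivatives of $\alpha$ are negative, $\partial_2\beta<0$, $\partial_{u'}\beta=0$, and the matrix $Q=-(\partial_i\partial_j\beta)_{i,j\geqslant3}$ is positive definite.

(iv) The restriction of $\alpha-\beta$ to the smooth curve $E=\{\partial_{u'}\beta=0\}$ has a simple zero at $u^0$.

The invariant is the continuous function
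$$\mu(f,a,b)=\frac{Q_{34}}{\sqrt{Q_{33}Q_{44}}}\in(-1,1).$$

LEMMA 9 *The set $\mathscr E$ is nonempty, locally closed and invariant under diffeomorphisms. Its projection to $\mathscr F$ is open, and (M1) holds.*

*Proof* In two disjoint charts with coordinates $(u,z)$, centered at $a$ and $b$, let $g$ be respectively
$$\Big(-\sum_{j=2}^mu_j-|z|^2,\ u\Big),\qquad\big(-2u_2-|u'|^2-|z|^2,\ u\big).$$
Only the two centers satisfy $g\geqslant0$. Put $f=\chi g-(1-\chi)(1,\dots,1)$, where $0\leqslant\chi\leqslant1$ is supported in the charts and equals one near the centers. Then $(f,a,b)\in\mathscr E$. Invariance is clear.

For any triple in $\mathscr E$, Lemma 6(b) applies at both points. To see this, use coordinates $(u,z)$. At $a$, the inequality $Df\,v\geqslant0$ forces $v$ to be a $z$-direction. At $b$ it forces $v$ to be a $(u',z)$-direction, and the Hessian of $f_1$ is negative definite in those directions by (ii) and (iii).

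By Lemma 6(b) near $a$ and $b$, and by compactness elsewhere, (i) persists for nearby triples that satisfy the equalities in the definition of $\mathscr E$. So do the strict inequalities and the nondegeneracy conditions. Thus $\mathscr E$ is locally closed. For maps near $f$, the functions $\alpha,\beta$, the curve $E$ and the simple zero in (iv) persist. Thus the projection is open.

Finally, add to $f_1$ the term $\varepsilon\chi\,(f_3-f_3(b))(f_4-f_4(b))$, where now $\chi$ has small support and equals one near $b$. For small $\varepsilon$ the triple stays in $\mathscr E$. The entry $Q_{34}$ changes by $-\varepsilon$, and the diagonal of $Q$ is unchanged. This gives (M1). □

We now read $\mu$ from the optimal set. For $X\subseteq W$, let $\operatorname{sing}X$ be the set of points of $X$ near which $X$ is not a $C^2$ submanifold without boundary. For $S\subseteq W$ put
$$\Lambda(S)=\operatorname{sing}(\operatorname{sing}\overline S).$$
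For $x\in\Lambda(S)$, let $\mathscr H_S(x)$ be the family of $(q-1)$-dimensional subspaces of $T_xW$ having a nonempty relatively open subset inside $T_x\Lambda(S)$. These constructions commute with $C^2$ diffeomorphisms.

LEMMA 10 *Let $(f,a,b)\in\mathscr E$ and $S=\theta_{op}(f)$.*

*(a) The point $a$ is an isolated point of $\{x\in\Lambda(S)\mid\bigcap\mathscr H_S(x)=\{0\}\}$.*

*(b) The linear isomorphism class of $\mathscr H_S(a)$ determines $\mu(f,a,b)$ up to finitely many possibilities.*

*Proof* Near $a$ the critical set is a smooth $(m-1)$-manifold with coordinates $u$, on which $f_1=\alpha(u)$. By (i) and Lemma 6(b), its points can be dominated only from near $b$. Fix a small box around $u^0$ in which $\beta$ is strictly decreasing in $u_2$ and strictly concave in $u'$. For $u$ close to $u^0$ put
$$\varphi(u)=\max\{\beta(v)\mid v\geqslant u,\ v\text{ in the box}\},\qquad G=\alpha-\varphi.$$
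The critical point with coordinates $u$ is optimal if $G(u)>0$, and dominated if $G(u)<0$.

*The function $\varphi$.* Solve $\kappa=-\partial_{u'}\beta(u_2,v')$ as $v'=R(u_2,\kappa)$. Then $\partial_\kappa R=Q^{-1}$ at $(u^0_2,0)$. For $\eta\in\mathbb R^q$ write $\eta=\eta^+-\eta^-$, with $\eta^\pm\geqslant0$ the positive and negative parts. Consider the normal map [14]
$$\Psi(u_2,\eta)=\big(u_2,\ R(u_2,\eta^+)-\eta^-\big).$$
For $u=\Psi(u_2,\eta)$, the Karush–Kuhn–Tucker conditions show that $v=(u_2,R(u_2,\eta^+))$ is the unique maximizer defining $\varphi(u)$. So $u$ determines $\eta^+$, and then $\eta^-$. By invariance of domain, $\Psi$ is a homeomorphism between neighborhoods of $(u_2^0,0)$ and $u^0$.

When $\eta$ is restricted to a closed orthant, $\Psi$ is the restriction of a smooth local diffeomorphism, because the principal minors of $Q^{-1}$ are positive. On the image, $\varphi$ is the restriction of a smooth function. Since $\eta^+\cdot d\eta^-=0$ there,
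$$\nabla\varphi(u)=\nabla\beta(v)=\big(\partial_2\beta(v),-\eta^+\big).\tag{5}$$
These gradients agree on overlaps, so $\varphi$ is $C^1$.

*The boundary.* The curve $u_2\mapsto\Psi(u_2,0)$ is $E$, and $\nabla G=\nabla(\alpha-\beta)$ at $u^0$. By (iv), $G$ has nonzero derivative along all the nearby curves $u_2\mapsto\Psi(u_2,\eta)$. Therefore, near $a$,
$$\overline S=\{G\geqslant0\},\qquad\operatorname{sing}\overline S=\Gamma:=\{G=0\}.$$
By the implicit function theorem, $\Gamma$ is a $C^1$ manifold of dimension $q$, parametrized homeomorphically by a map $\iota(\eta)=\Psi(\gamma(\eta),\eta)$. On each closed orthant $\iota$ is the restriction of a smooth immersion.

*Where the boundary is not $C^2$.* Suppose that exactly one coordinate $\eta_j$ vanishes. Two smooth pieces of $G$ then meet along the smooth wall $\Psi(\{\eta_j=0\})$. By (5), $\partial_j\varphi$ is zero on one side of the wall and has nonzero differential on the other. So the two Hessians differ. As the gradients agree along the wall, the difference is a nonzero multiple of the square of its conormal.

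The wall contains the curves $u_2\mapsto\Psi(u_2,\eta)$, so it is transverse to $\Gamma$. Consequently the second fundamental form of $\Gamma$ jumps across it. Since $\operatorname{sing}\Gamma$ is closed in $\Gamma$, and $\Gamma$ is smooth off the walls, near $a$ we have
$$\Lambda(S)=\iota\big(\{\eta\mid\eta_j=0\text{ for some }j\}\big).$$

*Tangent cones.* The tangent cone of $\Lambda(S)$ at $\iota(\eta)$ is a finite union of convex cones of dimension $q-1$, one for each facet of an orthant containing $\eta$. Their spans form $\mathscr H_S(\iota(\eta))$. If $\eta_i\ne0$ for some $i$, all these spans contain the tangent line of the curve $\tau\mapsto\iota(\eta+\tau e_i)$.

At $\eta=0$, identify $T_a\Gamma$ with $\mathbb R^q$ by projection along the tangent line of $E$. The one-sided differential of $\iota$ becomes $\eta\mapsto Q^{-1}\eta^+-\eta^-$. Hence the finite family $\mathscr H_S(a)$ contains the coordinate hyperplanes of both bases $(e_j)$ and $(Q^{-1}e_j)$. Its intersection is $\{0\}$, which proves (a).

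The $2q$ lines spanned by these basis vectors are intersections of members of $\mathscr H_S(a)$. So this family leaves only finitely many possibilities for the ordered list of lines. Choose arbitrary generators $c_je_j$ and $d_iQ^{-1}e_i$ of the lines. The matrix expressing the first basis in terms of the second has entries $X_{ij}=c_jQ_{ij}/d_i$, and
$$\frac{X_{34}X_{43}}{X_{33}X_{44}}=\mu(f,a,b)^2.$$
This proves (b). □

*Proof of Theorem 2(b)* Fix $S\subseteq W$. The set $\{x\in\Lambda(S)\mid\bigcap\mathscr H_S(x)=\{0\}\}$, like any subset of $W$, has at most countably many isolated points. Let $(f,a,b)\in\mathscr E$, and let $h$ be a $C^2$ diffeomorphism with $h(\theta_{op}(f))=S$. By Lemma 10, $h(a)$ is one of these points, and it determines $\mu(f,a,b)$ up to finitely many possibilities. So $\operatorname{Mod}(S)$ is countable, and (M2) holds. Lemmas 9 and 5, with $r=2$, conclude the proof. □

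## 5 Conclusions

On closed manifolds with $m\leqslant n$, the critical set of a generic problem is smoothly stable, and its smooth shape can be recovered by sampling, exactly when $2n\geqslant3m-8$. For the set of global optima the corresponding condition is $m\leqslant3$. The arbitrarily small modifications in Lemma 5 show that everywhere dense sampling does not help outside these ranges.

Neither range coincides with Mather's nice dimensions [11, 15]. For $n=m$ the first condition does become $n\leqslant8$, as Mather's does, and in both cases the obstruction appears in corank three. For $m\geqslant7$ and large $n$, however, stable mappings are not dense, while the critical set is generically stable. In the opposite direction, stable mappings are dense for $n=m=4$, so Theorem 2 gives an open set of stable mappings whose optimal sets are not $C^2$ stable.

Two questions remain open here. The invariant of Section 4.2 uses second derivatives, and we have not determined the range of generic $C^1$ stability of $\theta_{op}$. We have also not treated the local optima, or Smale's stable critical points, for which competition between distant points plays no role.

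## References

1. Arnol'd, V.I., Gusein-Zade, S.M., Varchenko, A.N.: Singularities of Differentiable Maps, vol. I. Birkhäuser, Boston (1985)
2. Damon, J.: Deformations of sections of singularities and Gorenstein surface singularities. Amer. J. Math. **109**, 695–721 (1987)
3. Gebken, B., Peitz, S., Dellnitz, M.: On the hierarchical structure of Pareto critical sets. J. Global Optim. **73** (2019). arXiv:1803.06864
4. Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer, New York (1973)
5. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. SIAM J. Optim. **30** (2020). arXiv:1904.03615
6. Kriegl, A., Michor, P.W.: The Convenient Setting of Global Analysis. American Mathematical Society, Providence (1997)
7. Lovison, A.: Singular continuation: generating piecewise linear approximations to Pareto sets via global analysis. SIAM J. Optim. **21**(2), 463–490 (2011)
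8. Lovison, A.: Global search perspectives for multiobjective optimization. J. Global Optim. **57** (2013)
9. Lovison, A., Pecci, F.: Hierarchical stratification of Pareto sets. arXiv:1407.1755 (2014)
10. Marcus, M., Moyls, B.N.: Transformations on tensor product spaces. Pacific J. Math. **9**, 1215–1221 (1959)
11. Mather, J.N.: Stability of $C^\infty$ mappings VI: the nice dimensions. In: Proceedings of Liverpool Singularities Symposium I, *Lecture Notes in Mathematics*, vol. 192, pp. 207–253. Springer (1971)
12. de Melo, W.: On the structure of the Pareto set of generic mappings. Bol. Soc. Brasil. Mat. **7**(2), 121–126 (1976)
13. de Melo, W.: Stability and optimization of several functions. Topology **15**(1), 1–12 (1976)
14. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
15. Ruas, M.A.S.: Old and new results on density of stable mappings. arXiv:2201.03888 (2022)
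16. Smale, S.: Global analysis and economics I. Pareto optimum and a generalization of Morse theory. In: Dynamical Systems (Salvador, 1971), pp. 531–544. Academic Press, New York (1973)
17. Stephens, C., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**, 575–588 (1998)
18. Wan, Y.H.: Morse theory for two functions. Topology **14**(3), 217–228 (1975)
19. Zakalyukin, V.M.: Singularities of convex hulls of smooth manifolds. Funct. Anal. Appl. **11**, 225–227 (1977)
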